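# Sunny Retractions and a Mann-like Algorithm in Smooth Banach Spaces without Reflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a smooth Banach space, an anchored Mann-like iteration can converge in norm to a point of its target set only if that point solves a certain strongly monotone equilibrium problem. We study this problem when no weak compactness is available. If the norm is uniformly Gâteaux differentiable, we prove that every quasi-nonexpansive retract of a closed convex set is a sunny nonexpansive retract. In the same spaces, for a nonexpansive mapping with a fixed point, the iteration converges strongly for all anchors and starting points if and only if every nonempty bounded closed convex invariant set contains a fixed point. Neither result needs reflexivity or strict convexity. Smoothness alone does not suffice. A Fréchet smooth and strictly convex renorming of $c_0$ contains a nonexpansive retract with no sunny nonexpansive retraction, and a quasi-nonexpansive retract with no nonexpansive retraction. For retracts of a convex body, the first phenomenon occurs in a smooth renorming of every separable space that is not weakly sequentially complete.

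**Keywords:** Mann-like iteration, sunny nonexpansive retraction, quasi-nonexpansive mapping, equilibrium problem, fixed point problem.

**AMS Subject Classification:** 47H09; 47J25; 46B20; 46B03; 65J15.

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a smooth real Banach space $X$ with duality mapping $J$. Given a nonempty set $\Omega\subset C$ and a point $u\in C$, called the anchor, consider the equilibrium problem

$$\text{Find } q\in\Omega \text{ such that } f_u(q,p):=\langle u-q,J(q-p)\rangle\ge 0,\quad \forall p\in\Omega. \tag{1.1}$$

The bifunction is strongly monotone, since $f_u(x,y)+f_u(y,x)=-\|x-y\|^2$. If $X$ is a Hilbert space and $\Omega$ is closed and convex, the solution is the metric projection $P_\Omega u$. In other spaces $f_u(x,\cdot)$ need not be convex, and the usual existence theorems for equilibrium problems do not apply.

Problem (1.1) lies behind the anchored methods for finding a fixed point of a mapping $U:C\to C$. These include the Browder path [3], the Halpern iteration [10] and the Mann-like iteration

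$$x_{n+1}=\alpha_nu+(1-\alpha_n-\beta_n)z_n+\beta_nUz_n. \tag{1.2}$$

Hieu [11] studied (1.2) in a Hilbert space, with $u=0$ and with $z_n$ obtained from $x_n$ by an extragradient step. For $U$ quasi-nonexpansive and demiclosed at zero, he proved strong convergence to $P_\Omega 0$, where $\Omega$ is the set of common solutions of an equilibrium problem and the fixed point problem. His proof starts from the existence of $P_\Omega0$ and then extracts weakly convergent subsequences. Formula (1.2), however, involves only vector operations. We ask whether its limit still exists when both of these tools are missing.

In 1980, Reich [16] proved the convergence of the Browder path for nonexpansive mappings in uniformly smooth spaces. The standard extension of this theorem assumes a uniformly Gâteaux differentiable norm, a fixed point property, and reflexivity or weak compactness; see [22]. Shioji and Takahashi [18] and Suzuki [20] passed from the convergence of the path to that of explicit iterations. According to the recent preprint [14], which we do not use, the fixed point property is automatic in reflexive spaces.

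Solvability of (1.1) for every anchor means that $\Omega$ is a sunny nonexpansive retract of $C$. Clearly,

$$\text{sunny nonexpansive retract}\ \Longrightarrow\ \text{nonexpansive retract}\ \Longrightarrow\ \text{quasi-nonexpansive retract}. \tag{1.3}$$

The converse of the first implication goes back to the work of Bruck [4] and Reich [15], and is known under uniform differentiability assumptions; see Kopecká and Reich [12]. The converse of the second is the question whether existence sets of best coapproximation are contractive. Beauzamy and Maurey [1] treated subspaces of reflexive, smooth and strictly convex spaces. Further sufficient conditions are due to Lewicki and Trombetta [13] and to Ciesielski and Lewicki [6]. To our knowledge, neither converse has been decided for general smooth spaces.

We decide both, and we remove reflexivity from the convergence theory.

- If the norm is uniformly Gâteaux differentiable, the three classes in (1.3) coincide (Theorem 1 and Corollary 1). The set need not be convex or weakly closed, and the given retraction need not be continuous.
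- In the same spaces, we give a necessary and sufficient condition on a nonexpansive mapping with a fixed point for the strong convergence of the Browder path and of (1.2) with $z_n=x_n$ (Theorem 2). Theorem 3 gives a sufficient condition for strongly quasi-nonexpansive mappings.
- Both converses in (1.3) fail in a Fréchet smooth and strictly convex space (Theorem 4). The first one fails, after a smooth renorming, in every separable space that is not weakly sequentially complete (Theorem 5).

The positive results use a mean of squared distances, as in [16, 22]. The new step is to apply Ekeland's principle on the solution set, so that completeness replaces weak compactness.

Section 2 fixes the terminology and recalls four lemmas. The positive results are proved in Section 3, and the counterexamples are constructed in Section 4.

## 2 Preliminaries

The space $X$ is *smooth* if its norm is Gâteaux differentiable away from zero. The derivative $J$ of $\frac12\|\cdot\|^2$ is then odd, positively homogeneous and norm-to-weak\* continuous. It satisfies $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$ and

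$$\|x\|^2+2\langle y,Jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{2.1}$$

The norm is *uniformly Gâteaux differentiable* if, for each fixed direction, its difference quotients converge uniformly on the unit sphere. Every separable Banach space has an equivalent norm of this kind [7]. For such a norm, each function $x\mapsto\langle v,Jx\rangle$ is uniformly continuous on bounded sets [21]. Hence, by (2.1), for fixed $v$,

$$\|x+tv\|^2=\|x\|^2+2t\langle v,Jx\rangle+o(t)\quad\text{uniformly for $x$ in bounded sets}. \tag{2.2}$$

A mapping $U:C\to C$ with fixed point set $Fix(U)$ is called:

- *nonexpansive* if $\|Ux-Uy\|\le\|x-y\|$ for all $x,y\in C$;
- *quasi-nonexpansive* if $Fix(U)\neq\emptyset$ and $\|Ux-p\|\le\|x-p\|$ for all $x\in C$, $p\in Fix(U)$;
- *strongly quasi-nonexpansive* if it is quasi-nonexpansive, and $y_k-Uy_k\to0$ whenever $\{y_k\}$ is bounded and $\|y_k-p\|-\|Uy_k-p\|\to0$ for some $p\in Fix(U)$.

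A *retraction* of $C$ onto $\Omega$ is a mapping $R:C\to\Omega$ that fixes each point of $\Omega$. Continuity is not required. It is *sunny* if $R(Rx+t(x-Rx))=Rx$ whenever $t\ge0$ and the argument belongs to $C$. A retract of one of the types in (1.3) is the range of a retraction of that type.

The first lemma is classical [4, 9]. We include its proof because $\Omega$ need not be convex.

**Lemma 1.** *Let $X$ be smooth.*

(i) *If $q,q'$ solve (1.1) for the anchors $u,u'$, then $\|q-q'\|\le\|u-u'\|$.*

(ii) *$\Omega$ is a sunny nonexpansive retract of $C$ if and only if (1.1) is solvable for every $u\in C$. The retraction then sends $u$ to the solution.*

*Proof.* Adding $f_u(q,q')\ge0$ and $f_{u'}(q',q)\ge0$ gives $\|q-q'\|^2\le\langle u-u',J(q-q')\rangle$, which proves (i).

If (1.1) is always solvable, its solution mapping is nonexpansive by (i) and fixes $\Omega$. It is sunny because $f_{q+t(u-q)}(q,\cdot)=tf_u(q,\cdot)$. Conversely, suppose that a sunny nonexpansive retraction sends $u$ to $q$. Then $\|q-p\|^2\le\|q-p+t(u-q)\|^2$ for $p\in\Omega$ and $t\in[0,1]$. Differentiation at $t=0$ gives (1.1). $\square$

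**Lemma 2.** ([8]) *Let $\varphi$ be a nonnegative continuous function on a closed set $\Omega\subset X$, let $z_0\in\Omega$ and let $\varepsilon>0$. There is $p\in\Omega$ such that $\varphi(p)\le\varphi(z_0)$ and $\varphi(z)\ge\varphi(p)-\varepsilon\|z-p\|$ for all $z\in\Omega$.*

**Lemma 3.** ([17]) *Let $a_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$. Suppose that $\limsup_k b_{n_k}\le0$ for every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

**Lemma 4.** ([19]) *Let $\{x_n\},\{y_n\}\subset X$ be bounded, with $x_{n+1}=(1-\delta_n)x_n+\delta_ny_n$, where $\delta_n\in[0,1]$ and $0<\liminf\delta_n\le\limsup\delta_n<1$. If $\limsup(\|y_{n+1}-y_n\|-\|x_{n+1}-x_n\|)\le0$, then $y_n-x_n\to0$.*

## 3 Algorithm and convergence analysis

Together with the nonempty set $\Omega\subset C$, we consider a family $\mathcal A$ of bounded sequences in $C$, regarded as sequences of approximate solutions. Our assumptions are:

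- A1. The norm of $X$ is uniformly Gâteaux differentiable.
- A2. $\mathcal A$ contains the constant sequences in $\Omega$ and all subsequences of its members.
- A3. For each $x\in C$ there is a point $Rx\in\Omega$ such that
$$\limsup_{k\to\infty}\|y_k-Rx\|\le\limsup_{k\to\infty}\|y_k-x\|,\quad\forall\{y_k\}\in\mathcal A.$$

For a mapping $U$, let $\mathcal A_U$ be the family of bounded sequences $\{y_k\}\subset C$ with $y_k-Uy_k\to0$. It satisfies A2 with $\Omega=Fix(U)$.

*Remark 1.* Condition A3 is a substitute for demiclosedness that does not refer to the weak topology. Let $X$ be a Hilbert space, $U$ quasi-nonexpansive, $\Omega=Fix(U)$ and $\mathcal A=\mathcal A_U$. We have
$$\|y_k-Rx\|^2-\|y_k-x\|^2=2\langle y_k-Rx,x-Rx\rangle-\|x-Rx\|^2.$$
If $U$ is demiclosed at zero, this identity gives A3 with $R=P_\Omega$. Conversely, if A3 holds and $\{y_k\}\in\mathcal A_U$ converges weakly to $x$, it gives $x=Rx\in Fix(U)$.

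**Theorem 1.** *Under assumptions A1–A3, there is a sunny nonexpansive retraction $Q$ of $C$ onto $\Omega$, and*

$$\limsup_{k\to\infty}\langle u-Qu,J(y_k-Qu)\rangle\le0,\quad\forall u\in C,\ \forall\{y_k\}\in\mathcal A. \tag{3.1}$$

If $\mathcal A$ consists only of the constant sequences in $\Omega$, then A3 says that $\Omega$ is a quasi-nonexpansive retract. This gives the following consequence.

**Corollary 1.** *In a Banach space with a uniformly Gâteaux differentiable norm, every quasi-nonexpansive retract of a closed convex set is a sunny nonexpansive retract of that set.*

Now let $U:C\to C$ be quasi-nonexpansive and let $\emptyset\ne\Omega\subset Fix(U)$. We use parameters such that:

- B1. $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- B2. $0<a\le\beta_n\le b<1$ and $\alpha_n+\beta_n\le1$.

**Algorithm 1.** (Anchored Mann-like algorithm)

**Initialization:** Take $u,x_0\in C$ and parameters satisfying B1–B2.

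**Iterative Steps:** For $n=0,1,2,\dots$:

**Step 1.** Select $z_n\in C$ with $\|z_n-p\|\le\|x_n-p\|$ for all $p\in\Omega$.

**Step 2.** Put $x_{n+1}=\alpha_nu+(1-\alpha_n-\beta_n)z_n+\beta_nUz_n$.

The extragradient step of [11] is one instance of Step 1. For a pure fixed point problem we take $z_n=x_n$.

**Theorem 2.** *Assume A1, and let $U:C\to C$ be nonexpansive with $\Omega=Fix(U)\ne\emptyset$. For any parameters satisfying B1–B2, the following are equivalent:*

(i) *every nonempty bounded closed convex set $D\subset C$ with $U(D)\subset D$ contains a fixed point of $U$;*

(ii) *Algorithm 1 with $z_n=x_n$ converges strongly for all $u,x_0\in C$;*

(iii) *for every $u\in C$, the path defined by $x_t=tu+(1-t)Ux_t$ converges strongly as $t\downarrow0$.*

*In that case both limits equal $Qu$, where $Q$ is the sunny nonexpansive retraction onto $Fix(U)$.*

Condition (i) is Bruck's conditional fixed point property [5].

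**Theorem 3.** *Assume A1 and B1–B2. Let $U$ be strongly quasi-nonexpansive, and suppose that A3 holds for $\Omega=Fix(U)$ and $\mathcal A=\mathcal A_U$. Then Algorithm 1 with $z_n=x_n$ converges strongly to $Qu$.*

Two lemmas prepare the proof of Theorem 1. In both we assume A1–A3. For $\{y_k\}\in\mathcal A$, we call $\tau(x)=\limsup_k\|y_k-x\|$ a *type*. Each type is convex and 1-Lipschitz.

Constant sequences in A3 give $\|Rx-p\|\le\|x-p\|$ for $p\in\Omega$. Thus $\|x-Rx\|\le2\operatorname{dist}(x,\Omega)$, and so $\Omega$ is closed.

Fix $u\in C$ and define
$$w_0=u,\qquad w_n=\frac{u+nRw_{n-1}}{n+1},\quad n\ge1.$$
By A3, convexity and induction,

$$\tau(w_n)\le\tau(u)\quad\text{for every type }\tau. \tag{3.2}$$

In particular, $\{w_n\}$ and $\{Rw_n\}$ are bounded, and $w_n-Rw_{n-1}\to0$. Take a free ultrafilter $\mathcal U$ on $\mathbb N$. For a bounded real sequence $\{a_n\}$ and for $x\in X$, put
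$$M(a_n)=\lim_{N\to\mathcal U}\frac{\sum_{n=1}^Na_n/n}{\sum_{n=1}^N1/n},\qquad \varphi(x)=M(\|w_n-x\|^2).$$
The functional $M$ is linear and positive, and it agrees with the limit on convergent sequences. The function $\varphi$ is continuous, and

$$\|x-x'\|^2\le2\varphi(x)+2\varphi(x'). \tag{3.3}$$

**Lemma 5.** *We have $\varphi(Rx)\le\varphi(x)$ for all $x\in C$. Moreover, for each $p\in\Omega$,*

$$\varphi(p+t(u-p))\le(1-2t)\varphi(p)+o(t)\quad\text{as }t\downarrow0. \tag{3.4}$$

*Proof.* Since $w_n-Rw_{n-1}\to0$, we have $\varphi(x)=M(\|Rw_{n-1}-x\|^2)$. The first assertion follows because $Rw_{n-1}\in\Omega$.

Put $d_n=\|w_n-p\|$ and $b_n=\langle u-p,J(w_n-p)\rangle$. Pairing the identity
$$(n+1)(w_n-p)=u-p+n(Rw_{n-1}-p)$$
with $J(w_n-p)$ gives
$$(n+1)d_n^2\le b_n+nd_{n-1}d_n\le b_n+\frac n2(d_{n-1}^2+d_n^2).$$
Therefore
$$\sum_{n=1}^N\frac{d_n^2-b_n}{n}\le\frac12\sum_{n=1}^N(d_{n-1}^2-d_n^2)\le\frac12\|u-p\|^2,$$
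and hence $\varphi(p)\le M(b_n)$. By (2.2), with the fixed direction $p-u$,
$$\varphi(p+t(u-p))=\varphi(p)-2tM(b_n)+o(t).$$
This proves (3.4). $\square$

**Lemma 6.** *There is $q\in\Omega$ with $\varphi(q)=0$.*

*Proof.* For $\varepsilon>0$, let $p_\varepsilon\in\Omega$ be given by Lemma 2 with $z_0=Ru$. Lemma 5 extends the inequality of Lemma 2 from $\Omega$ to $C$: for $x\in C$,
$$\varphi(x)\ge\varphi(Rx)\ge\varphi(p_\varepsilon)-\varepsilon\|Rx-p_\varepsilon\|\ge\varphi(p_\varepsilon)-\varepsilon\|x-p_\varepsilon\|.$$
Take $x=p_\varepsilon+t(u-p_\varepsilon)$, use (3.4), divide by $t$ and let $t\downarrow0$ with $\varepsilon$ fixed. We obtain
$$2\varphi(p_\varepsilon)\le\varepsilon\|u-p_\varepsilon\|.$$
By (3.3), $\|u-p_\varepsilon\|^2\le2\varphi(u)+2\varphi(Ru)$. Thus $\varphi(p_\varepsilon)\to0$ as $\varepsilon\to0$. By (3.3) again, $\{p_{1/k}\}$ is a Cauchy sequence. Its limit $q$ belongs to $\Omega$ and satisfies $\varphi(q)=0$. $\square$

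**The proof of Theorem 1.**

*Proof.* Let $q$ be given by Lemma 6. The Cauchy–Schwarz inequality yields $M(\|w_n-q\|)=0$, so $\varphi(x)=\|q-x\|^2$ for all $x$. Now (3.4) reads
$$\langle u-p,J(q-p)\rangle\ge\|q-p\|^2,\quad\forall p\in\Omega,$$
which is $f_u(q,p)\ge0$. Since $u$ was arbitrary, Lemma 1 provides $Q$, with $Qu=q$.

Also $\inf_n\|w_n-q\|=0$, so (3.2) gives $\tau(Qu)\le\tau(u)$. This holds for every anchor, that is,

$$\tau(Qx)\le\tau(x)\quad\text{for all }x\in C\text{ and all types }\tau. \tag{3.5}$$

Let $L$ be the upper limit in (3.1). By A2, we may pass to a subsequence along which $\langle u-q,J(y_k-q)\rangle\to L$ and $\|y_k-q\|$ converges. Let $\tau$ be its type. For $t\in[0,1]$ we have $Q(q+t(u-q))=q$. Hence (3.5) and (2.2) imply
$$\tau(q)^2\le\tau(q+t(u-q))^2=\tau(q)^2-2tL+o(t).$$
Thus $L\le0$. $\square$

The next lemma links problem (1.1) to the algorithm in both directions.

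**Lemma 7.** *Let $X$ be smooth and let $\{x_n\}$ be generated by Algorithm 1.*

(i) *The sequence is bounded. If it converges strongly to $q\in\Omega$, then $q$ solves (1.1).*

(ii) *Assume A1–A3 and put $q=Qu$. Suppose that for every subsequence satisfying*

$$\liminf_{k\to\infty}\big(\|x_{n_k+1}-q\|-\|x_{n_k}-q\|\big)\ge0 \tag{3.6}$$

*there is $\{y_k\}\in\mathcal A$ with $x_{n_k+1}-y_k\to0$. Then $x_n\to q$.*

*Proof.* Write $x_{n+1}=\alpha_nu+(1-\alpha_n)v_n$, where $v_n$ is a convex combination of $z_n$ and $Uz_n$. For $p\in\Omega$ we have $\|v_n-p\|\le\|x_n-p\|$. By induction, $\|x_n-p\|\le\max\{\|x_0-p\|,\|u-p\|\}$.

(i) By (2.1),
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+2\alpha_n\langle u-v_n,J(x_{n+1}-p)\rangle.$$
If $x_n\to q$, then $v_n\to q$, and the last pairing tends to $f_u(q,p)$. This limit cannot be negative, because $\sum\alpha_n=\infty$.

(ii) Again by (2.1),
$$\|x_{n+1}-q\|^2\le(1-\alpha_n)\|x_n-q\|^2+2\alpha_n\langle u-q,J(x_{n+1}-q)\rangle.$$
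Put $a_n=\|x_n-q\|^2$. Every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$ satisfies (3.6). Along it, the last pairing has a nonpositive upper limit, by (3.1) and the uniform continuity of $\langle u-q,J(\cdot)\rangle$ on bounded sets. Lemma 3 gives $a_n\to0$. $\square$

**The proof of Theorem 2.**

*Proof.* Assume (i) and take $\mathcal A=\mathcal A_U$. Every type satisfies
$$\tau(Uz)=\limsup_k\|Uy_k-Uz\|\le\tau(z).$$
For $x\in C$, the set
$$D_x=\{z\in C:\tau(z)\le\tau(x)\text{ for all types }\tau\}$$
is therefore invariant under $U$. It is closed and convex and contains $x$. It is bounded, because the distance to any fixed point is a type. By (i) it contains a fixed point, which we call $Rx$. Thus A3 holds and Theorem 1 applies. Put $q=Qu$.

To prove (ii), let $\delta_n=\alpha_n+\beta_n$ and $y_n=(\alpha_nu+\beta_nUx_n)/\delta_n$. Then $x_{n+1}=(1-\delta_n)x_n+\delta_ny_n$ and $y_n-Ux_n\to0$. Since $U$ is nonexpansive, Lemma 4 gives $x_n-Ux_n\to0$. Hence every subsequence of $\{x_n\}$ belongs to $\mathcal A_U$, and Lemma 7(ii) gives $x_n\to q$.

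To prove (iii), pair $x_t-q=t(u-q)+(1-t)(Ux_t-q)$ with $J(x_t-q)$. This gives
$$\|x_t-q\|^2\le\langle u-q,J(x_t-q)\rangle.$$
The path is therefore bounded, and $x_t-Ux_t=t(u-Ux_t)\to0$. Applying (3.1) along any sequence $t_k\downarrow0$, we obtain $x_t\to q$.

Conversely, let $D$ be as in (i) and take $u=x_0\in D$. Both $\{x_n\}$ and the path stay in $D$. A strong limit of either is a fixed point, because
$$\beta_n(Ux_n-x_n)=x_{n+1}-x_n-\alpha_n(u-x_n),\qquad x_t-Ux_t=t(u-Ux_t).$$
So each of (ii) and (iii) implies (i). $\square$

**The proof of Theorem 3.**

*Proof.* Theorem 1 provides $q=Qu$, and
$$\|x_{n+1}-q\|\le\|x_n-q\|-\beta_n\big(\|x_n-q\|-\|Ux_n-q\|\big)+\alpha_n\|u-q\|.$$
Along a subsequence satisfying (3.6), the nonnegative expression in parentheses tends to zero. Hence $\{x_{n_k}\}\in\mathcal A_U$ and $x_{n_k+1}-x_{n_k}\to0$. Now apply Lemma 7(ii). $\square$

## 4 Counterexamples in smooth spaces

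In this section we show that A1 cannot be replaced by smoothness.

**Theorem 4.** *There is a strictly convex Banach space $X$, isomorphic to $c_0$ and with a Fréchet differentiable norm, which contains bounded closed convex sets $\Omega_1,\Omega_2$ with the following properties.*

(i) *$\Omega_1$ is a nonexpansive retract of $X$, but not a sunny nonexpansive retract of $X$.*

(ii) *There is a continuous quasi-nonexpansive retraction of $X$ onto $\Omega_2$, but no nonexpansive one.*

We first construct the space. For $v\in\mathbb R^4$ and $n\ge1$, put
$$\nu(v)=\max\Big\{|v_1|+|v_3|,\ \tfrac12|v_1|+|v_2|+|v_4|\Big\},$$
$$\nu_n(v)=\Big(\|(v_1,v_3)\|_{1+1/n}^{\,n+1}+\|(\tfrac12v_1,v_2,v_4)\|_{1+1/n}^{\,n+1}\Big)^{1/(n+1)},$$
where $\|\cdot\|_r$ is the $\ell_r$ norm. Each $\nu_n$ is a strictly convex norm of class $C^1$ away from zero. It depends only on the numbers $|v_i|$ and is nondecreasing in each of them. Moreover,

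$$3^{-1/(n+1)}\nu\le\nu_n\le2^{1/(n+1)}\nu. \tag{4.1}$$

Let $e=(1,0,0,0)$ and $h=(1,0,2,2)$, so that $\nu(e)=1$ and $\nu(h)=3$. The triangle inequality in the first coordinate gives

$$\nu(sh-p)\ge\nu(p)+|s|,\quad\forall s\in\mathbb R,\ p\in\mathbb R^2\times\{0\}^2. \tag{4.2}$$

Let $X$ be the space of sequences $x=(x(n))_{n\ge1}$ in $\mathbb R^4$ that converge to a multiple $s(x)h$ of $h$. Note that $\nu_n(x(n))\to3|s(x)|$. With the norm $\mu(x)=\sup_n\nu_n(x(n))$, this space is isomorphic to $c_0(\mathbb R^4)\oplus\mathbb R$, and hence to $c_0$.

We smooth the supremum by the classical device of locally finite sums [7, Chapter V]. With $\Phi(t)=(\max\{2|t|-1,0\})^2$, define
$$m(x)=\Phi(12s(x))+\sum_{n}\Phi(\nu_n(x(n))),\qquad |x|_0=\inf\{\lambda>0:m(x/\lambda)\le1\},$$
$$\|x\|^2=|x|_0^2+\sum_n2^{-n}\nu_n(x(n))^2.$$

**Lemma 8.** *The norm $\|\cdot\|$ is equivalent to $\mu$, strictly convex and Fréchet differentiable away from zero. In addition:*

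(i) *if $\nu_n(x(n))\le\nu_n(y(n))$ for all $n$, then $\|x\|\le\|y\|$;*

(ii) *$\|x\|^2\ge(1+2^{-n})\nu_n(x(n))^2$ for every $n$;*

(iii) *if $\nu_k(x(k))\le\sigma\le\nu_n(x(n))/8$ for all $k\ne n$, then $\|x\|^2\le(1+2^{-n})\nu_n(x(n))^2+\sigma^2$.*

*Proof.* The function $\Phi$ is even, convex and of class $C^1$. It vanishes on $[-\frac12,\frac12]$, and $\Phi(1)=1$. Since $3|s(x)|\le\mu(x)$, the gauge $|\cdot|_0$ is a norm with $\mu\le|\cdot|_0\le4\mu$. This gives the equivalence and (ii).

The hypothesis of (i) implies $|s(x)|\le|s(y)|$, and (i) follows. In (iii) we may assume $x\ne0$. With $\lambda=\nu_n(x(n))$, only the $n$-th term of $m(x/\lambda)$ is nonzero, and it equals 1. Thus $|x|_0=\lambda$, which proves (iii).

The series in the definition of $\|x\|^2$ is a strictly convex function of $x$, so the norm is strictly convex. This series is of class $C^1$, because its derivatives converge uniformly on bounded sets.

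On the open set $\{|s(x)|<1/6\}$, the sum defining $m$ is locally finite, so $m$ is of class $C^1$ there. This set contains the sphere $\{|x|_0=1\}$. On that sphere $m(x)=1$, and $m'(x)x\ge m(x)-m(0)=1$ by convexity. The implicit function theorem, applied to $m(x/\lambda)=1$, shows that $|\cdot|_0$ is of class $C^1$ away from zero. $\square$

**The proof of Theorem 4.**

*Proof.* Put $S=[-1,1]^2\times\{0\}^2$ and
$$\Omega_1=\{x\in X:x(n)\in[0,1]e\ \ \forall n\},\qquad\Omega_2=\{x\in X:x(n)\in S\ \ \forall n\}.$$
Both sets are bounded, closed and convex. Their elements have zero third coordinates, so they are null sequences. We write $v^{[n]}$ for the sequence whose $n$-th term is $v$ and whose other terms vanish.

(i) With $t^+=\max\{t,0\}$, define
$$(R_1x)(n)=\Big(1-\frac{\nu_n(e-x(n))}{\nu_n(e)}\Big)^+e.$$
By (4.1) and (4.2), the fraction tends to $\nu(e-s(x)h)\ge1$. Hence $R_1x$ is a null sequence and belongs to $\Omega_1$. The mapping $R_1$ fixes $\Omega_1$, and
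$$\nu_n\big((R_1x-R_1y)(n)\big)\le\nu_n(x(n)-y(n)).$$
By Lemma 8(i), $R_1$ is a nonexpansive retraction.

We show that (1.1) has no solution in $\Omega_1$ for the anchor $u=(h,h,\dots)$. Let $q\in\Omega_1$. Choose $n$ with $q(n)=\theta e$ and $\theta<1$, and put $p=q+(1-\theta)e^{[n]}\in\Omega_1$. The $n$-th term of $q-p+t(u-q)$ is
$$\big(-(1-t)(1-\theta),\,0,\,2t,\,2t\big),$$
and the other terms are $O(t)$ uniformly. Since $\nu_n$ is differentiable and even in each variable, its third and fourth partial derivatives vanish at nonzero multiples of $e$. Lemma 8(ii),(iii) now gives
$$\|q-p+t(u-q)\|^2=(1-2t)\|q-p\|^2+o(t).$$
Thus $f_u(q,p)=-\|q-p\|^2<0$. By Lemma 1, $\Omega_1$ is not a sunny nonexpansive retract.

(ii) Let $P:\mathbb R^4\to S$ truncate the first two coordinates to $[-1,1]$ and set the last two equal to zero. It is nonexpansive for every $\nu_n$. Put
$$g_n(x)=\min_{p\in S}\big(\nu_n(x(n)-p)-\nu_n(p)\big),\qquad\lambda_n(x)=\min\{1,(1-ng_n(x))^+\},$$
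and define $(R_2x)(n)=\lambda_n(x)P(x(n))$.

The point $P(x(n))$ is at least as close as $x(n)$ to every $p\in S$. If $\lambda_n(x)<1$, then $g_n(x)>0$, so the point $0$ has the same property. By convexity,

$$\nu_n\big((R_2x)(n)-p\big)\le\nu_n(x(n)-p),\quad\forall p\in S. \tag{4.3}$$

Each $g_n$ is 1-Lipschitz on $X$. We distinguish two cases.

- If $s(x)\ne0$, then (4.1) and (4.2) give $\liminf_n g_n(x)\ge|s(x)|$. So all but finitely many of the $\lambda_n$ vanish on a common neighbourhood of $x$.
- If $s(x)=0$, then $\nu_n(x(n))\to0$, and (4.3) with $p=0$ gives $\nu_n((R_2y)(n))\le\nu_n(x(n))+\|y-x\|$ for all $y\in X$.

Each term $(R_2x)(n)$ depends continuously on $x$. In both cases it follows that $R_2x\in\Omega_2$ and that $R_2$ is continuous at $x$. By (4.3) and Lemma 8(i), $\|R_2x-p\|\le\|x-p\|$ for all $p\in\Omega_2$. Hence $R_2$ is a continuous quasi-nonexpansive retraction.

Suppose that $T$ is a nonexpansive retraction of $X$ onto $\Omega_2$. Let $t=1/100$, let $u$ be as in (i), and put
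$$y_n=(1,0,2t,0)^{[n]},\qquad p_n^\pm=(1,\pm1,0,0)^{[n]}\in\Omega_2.$$
By Lemma 8 and (4.1), $\|y_n-p_n^\pm\|\to\nu(0,1,2t,0)=1$. Write $(Ty_n)(n)=(a_n,b_n,0,0)$. The inequalities $\|Ty_n-p_n^\pm\|\le\|y_n-p_n^\pm\|$ imply
$$\tfrac12|a_n-1|+|b_n\mp1|\le1+o(1).$$
Adding these two inequalities shows that $a_n\to1$. Since $T(tu)$ is a null sequence, Lemma 8(ii) and (4.1) give

$$\liminf_{n\to\infty}\|Ty_n-T(tu)\|\ge1. \tag{4.4}$$

On the other hand, the $n$-th term of $y_n-tu$ is $(1-t,0,0,-2t)$, whose $\nu$-norm is $1-t$. For $k\ne n$, the $k$-th term has $\nu_k$-norm at most $6t$. Lemma 8(iii) applies for large $n$ and yields
$$\limsup_{n\to\infty}\|y_n-tu\|^2\le(1-t)^2+36t^2<1.$$
This contradicts (4.4). $\square$

*Remark 2.* Take $\Omega=\Omega_1$ and $u=(h,h,\dots)$. By Lemma 7(i), Algorithm 1 never converges strongly to a point of $\Omega$, whatever the admissible choice of $U$, Step 1, the parameters and $x_0$. Yet $U=R_1$ is nonexpansive, satisfies condition (i) of Theorem 2, and reaches a fixed point in a single application. A translation gives the same example with the anchor $0$ used in [11].

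The failure in Theorem 4(i) is not peculiar to $c_0$. Below, the *relative interior* of a set is its interior in its closed affine hull.

**Theorem 5.** *For a separable Banach space $X$, the following are equivalent:*

(i) *$X$ is weakly sequentially complete;*

(ii) *for every equivalent smooth norm, every nonexpansive retract $\Omega$ of a closed convex set $C$, and every relative interior point $z$ of $\Omega$, problem (1.1) is solvable for all $u\in C$ sufficiently close to $z$.*

*If (i) fails, then for some equivalent smooth norm there is a bounded closed convex body with a convex nonexpansive retract that is not a sunny nonexpansive retract.*

The last assertion applies to every nonreflexive space with separable dual, for example the James space. The proof uses one more lemma.

**Lemma 9.** *Let $X$ be smooth and let $R$ be a quasi-nonexpansive retraction of $C$ onto $\Omega$. Suppose that $\{y\in Y:\|y\|<\rho\}\subset\Omega\subset Y$ for a closed subspace $Y$. If $u\in C$ and $\|u\|<\rho$, then $u_k=kR(u/k)$ is a weakly Cauchy sequence, and (1.1) is solvable if and only if this sequence converges weakly.*

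*Proof.* We have $u_k\in Y$ and $\|u_k\|\le\|u\|$. Fix $d\in Y$ and $\lambda>0$. For large $k$, the point $-d/(k\lambda)$ lies in $\Omega$, and so $\|d+\lambda u_k\|\le\|d+\lambda u\|$. By (2.1),
$$2\lambda\limsup_k\langle u_k,Jd\rangle\le\|d+\lambda u\|^2-\|d\|^2.$$
Divide by $2\lambda$, let $\lambda\downarrow0$, and repeat the argument with $-d$. This shows that $\langle u_k,Jd\rangle\to\langle u,Jd\rangle$.

The restrictions $Jd|_Y$, $d\in Y$, are the norm-attaining functionals on $Y$. They are dense in $Y^*$ by the Bishop–Phelps theorem [2]. Hence $\{u_k\}$ is weakly Cauchy, and it converges weakly to $q\in Y$ exactly when

$$\langle u-q,Jd\rangle=0,\quad\forall d\in Y. \tag{4.5}$$

A weak limit $q$ satisfies $\|q\|\le\|u\|<\rho$, so it belongs to $\Omega$ and solves (1.1). Conversely, a solution $q$ satisfies $\|q\|\le\|u\|<\rho$, by Lemma 1(i) with $u'=q'=0$. Then $q-\Omega$ is a neighbourhood of zero in $Y$, and (1.1) implies (4.5). $\square$

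**The proof of Theorem 5.**

*Proof.* After a translation, Lemma 9 shows that (i) implies (ii).

Suppose that (i) fails, and identify $X$ with $\mathbb R\times Y$, where $Y$ is a closed hyperplane. Then $Y$ contains a weakly Cauchy sequence $\{r_n\}_{n\ge1}$ with no weak limit. Let $\{y_m\}_{m\ge1}$ be dense in the unit ball of $Y$.

*Step 1: a norm on $Y$.* For $g\in Y^*$, put $\sigma_m(g)=\sup_{k,l\ge m}|g(r_k-r_l)|$, so that $\sigma_m(g)\to0$. As in the standard renorming technique [7], set
$$|g|^2=\|g\|^2+\sum_m2^{-m}\big(g(y_m)^2+\sigma_m(g)^2\big).$$
This is an equivalent weak\* lower semicontinuous norm on $Y^*$. It is therefore dual to an equivalent norm $|\cdot|$ on $Y$.

Suppose that $|y|=|g|=g(y)=1$, $|g_k|\le1$ and $g_k(y)\to1$. Then
$$\sum_m2^{-m}\Big[(g_k-g)(y_m)^2+\big(\sigma_m(g_k)-\sigma_m(g)\big)^2\Big]\le2|g_k|^2+2|g|^2-|g_k+g|^2\to0.$$
Thus $g_k\to g$ weak\*, and $\sigma_m(g_k)\to\sigma_m(g)$ for each $m$. In particular, $|\cdot|$ is smooth. The estimate
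$$\sup_n|(g_k-g)(r_n)|\le\max_{n\le m}|(g_k-g)(r_n)|+\sigma_m(g_k)+\sigma_m(g)$$
shows that $g_k\to g$ uniformly on $\{r_n\}$.

Let $J_Y$ be the duality mapping of $|\cdot|$. It follows that, as $y'\to y\ne0$, we have $J_Yy'\to J_Yy$ weak\* and uniformly on $\{r_n\}$. By (2.1), for fixed $y\ne0$, $v\in Y$ and $s\in\mathbb R$,

$$|y+\lambda(v+sr_n)|^2=|y|^2+2\lambda\langle v+sr_n,J_Yy\rangle+o(\lambda)\quad\text{uniformly in }n. \tag{4.6}$$

Keeping this norm, we multiply all $r_n$ by a positive constant so that $|r_n|\le1$. This preserves (4.6).

*Step 2: a smooth norm on $X$.* Put $r(t)=r_n$ for $1/(n+1)<t\le1/n$, and define
$$N(s,y)^2=\sup_{0<t\le1}(1-t^2)|y+sr(t)|^2+4s^2.$$
This is an equivalent norm on $X$, and $N(0,y)=|y|$.

Fix $y\ne0$ and a direction $(s,v)$, and let $\ell=\lim_n\langle r_n,J_Yy\rangle$. For each $t_0>0$, the values $t\ge t_0$ do not affect the supremum in $N(\lambda s,y+\lambda v)^2$ once $|\lambda|$ is small. Since $t_0$ is arbitrary, (4.6) gives
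$$N(\lambda s,y+\lambda v)^2=|y|^2+2\lambda\big(\langle v,J_Yy\rangle+s\ell\big)+o(\lambda).$$
So $N$ is Gâteaux differentiable at $(0,y)$.

To obtain smoothness elsewhere, let $\xi=\sum_m2^{-m}\theta_my_m$, where the $\theta_m$ are independent and uniformly distributed on $[-1,1]$. From now on we equip $X$ with the equivalent norm
$$\|(s,y)\|=\big(\mathbb E\,N(s,y+s\xi)^2\big)^{1/2}.$$
We have $\|(0,y)\|=|y|$, and $\|\cdot\|\ge N$ by Jensen's inequality. By dominated convergence, this norm is Gâteaux differentiable at $(0,y)$ for $y\ne0$.

Now let $s\ne0$. A convex function on a line is differentiable outside a countable set. Conditioning on all variables except $\theta_m$, we see that the integrand almost surely has a two-sided derivative at $(s,y)$ in the direction $(0,y_m)$. The same is therefore true of $\|\cdot\|^2$. By homogeneity, it also has a two-sided derivative in the direction $(s,y)$. These directions span a dense subspace, and any two subgradients at $(s,y)$ agree on them. So the subgradient is unique, and the norm is smooth.

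*Step 3: the retraction.* Put
$$C=\{(s,y):|s|+|y|\le1\},\qquad\Omega=\{(0,y):|y|\le1\},$$
$$\psi(s)=\int_0^sr(|t|)\,dt,\qquad R(s,y)=\big(0,(1-s^2)(y+\psi(s))\big).$$
On $C$ we have $|y+\psi(s)|\le1$. Hence $R$ is a Lipschitz retraction of $C$ onto $\Omega$.

Consider a segment in $C$ traversed with constant velocity $(\eta,v)$. If $\eta=0$, its image has speed at most $|v|=\|(0,v)\|$. If $\eta\ne0$, its image is differentiable outside a countable set. By the Cauchy–Schwarz inequality, its speed is at most
$$(1-s^2)|v+\eta r(|s|)|+2|s||\eta|\le\Big((1-s^2)|v+\eta r(|s|)|^2+4\eta^2\Big)^{1/2}\le N(\eta,v)\le\|(\eta,v)\|.$$
Therefore $R$ is nonexpansive.

Finally, let $u=(s,0)\in C$ with $s>0$ and $\|u\|<1$. Then
$$kR(u/k)=\big(0,(1-s^2/k^2)\,k\psi(s/k)\big),$$
and $g(k\psi(s/k))\to s\lim_ng(r_n)$ for every $g\in Y^*$. Since $\{r_n\}$ has no weak limit, neither has $\{kR(u/k)\}$. By Lemma 9, problem (1.1) has no solution for these anchors. They come arbitrarily close to the relative interior point $0$ of $\Omega$, so (ii) fails. The last assertion of the theorem follows from Lemma 1. $\square$

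## 5 Conclusions

For a uniformly Gâteaux differentiable norm, completeness can replace weak compactness in the analysis of anchored iterations. Quasi-nonexpansive retracts are then sunny nonexpansive retracts. For a nonexpansive mapping with a fixed point, the conditional fixed point property characterizes strong convergence for all anchors. Both statements fail for a Fréchet smooth and strictly convex norm, where the shape of the solution set alone can prevent convergence to a solution. We do not claim that uniform Gâteaux differentiability is necessary in each individual space. The positive part of Theorem 5 concerns only anchors near relative interior points, and we do not know whether it extends to all anchors and all nonexpansive retracts.
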